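# How Much Is Lost by Decomposing Rankings? The Hamming and Cayley Risk under Pairwise and k-wise Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking by pairwise comparison replaces a distribution over rankings of $m$ labels by its pairwise marginals. We study how much this costs when the loss is the Hamming or the Cayley distance, and how much is regained by comparing $k$ labels at a time. The cost is the worst-case ratio between the risk of the best procedure that sees the exact $k$-wise marginals and the optimal risk. We show that this ratio is $\Theta(m/k^2)$ for $2\le k\le m^{1/4}$. The lower bound holds for randomized procedures of unlimited running time. It comes from two distributions with identical $k$-wise marginals that are concentrated around rankings with no position in common. The upper bound is attained by an explicit procedure. For $k\ge m^{1/4}$, we place the ratio between $\Omega((m/k)^{1/2})$ and $O((m/k)^{2/3})$. Hence a constant ratio is possible if and only if $k=\Omega(m)$.

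## 1. Introduction

A common way to predict a complex structure is to split it into small parts, learn the parts separately, and reassemble the predictions. In label ranking, the standard example is *ranking by pairwise comparison* (RPC). Brinker, Fürnkranz and Hüllermeier (2007) proved that correct pairwise probabilities suffice to minimize the risk for Spearman's and Kendall's distances. They also showed that these probabilities do not suffice for the 0/1 loss, and left open how serious the loss of information is (their Section 4.4.2).

That a loss cannot be minimized exactly need not matter much, since it might still be minimized within a small factor. Even if pairs fail, one may hope that triples or other small subsets will succeed. We show that both hopes fail for two classical distances. The *Hamming distance* counts the labels that are in a wrong position. The *Cayley distance* counts the exchanges of two labels needed to correct a ranking.

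Let $\rho_k$ be the best approximation ratio that can be guaranteed for either distance when the distribution of the order of every $k$ labels is known exactly. Our main result is that, for all $2\le k\le m$,

$$\Omega\Big(\frac m{k^2}+\Big(\frac mk\Big)^{1/2}\Big)\;\le\;\rho_k\;\le\;O\Big(\frac m{k^2}+\Big(\frac mk\Big)^{2/3}\Big),$$

with absolute constants. The two sides agree for $k\le m^{1/4}$. In particular, for any fixed subset size, no procedure has a guarantee that is better than that of ordinary weighted voting by more than a constant factor.

The central construction moves one label to the top or to the bottom of a ranking, which decides the position of almost all other labels. The gap left by this label has to be filled, but the label that fills it reveals where the gap was. We conceal this information by a chain of replacements, each made only approximately at the right place. The tolerances along the chain are chosen so that only $O(k^2)$ labels are disturbed in total.

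Section 2 defines the problem and treats pairs. Section 3 describes a ranking procedure for general $k$. The lower and upper bounds are proved in Section 4, and earlier work is discussed in Section 5.

### 1.1 Notation

The labels are $1,\dots,m$. A ranking is a permutation $\tau\in\mathcal S_m$, where $\tau(j)$ is the position of label $j$. We write $i\succ j$ for the event $\tau(i)<\tau(j)$, and $[n]=\{1,\dots,n\}$.

The Hamming distance is $H(\sigma,\tau)=\#\{j\mid\sigma(j)\ne\tau(j)\}$. The Cayley distance $C(\sigma,\tau)$ is the least number of transpositions that turn $\sigma$ into $\tau$. A cycle of length $\ell\ge2$ contributes $\ell$ to the former and $\ell-1$ to the latter, so

$$C\le H\le 2C.\tag{1}$$

For a distance $D$ and a distribution $P$ on $\mathcal S_m$, the *risk* of $\sigma$ is $D(\sigma,P)=\mathbb E_{\tau\sim P}D(\sigma,\tau)$.

## 2. Ranking from k-wise Preferences

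In label ranking, every instance has its own distribution over rankings. We fix the instance and assume that the base learners are perfect. Any remaining excess risk is then caused by the decomposition and the subsequent aggregation.

### 2.1 The Aggregation Problem

The *$k$-wise marginals* of $P$ specify, for every set of $k$ labels, the distribution of the order of these labels. They determine the marginals of all smaller sets. A *$k$-wise procedure* is any map, possibly randomized, for the task in Figure 1. For $k=2$, this is the second phase of RPC.

---

**Given:** the $k$-wise marginals of an unknown distribution $P$ on $\mathcal S_m$

**Find:** a ranking $\pi$ with small risk $D(\pi,P)$

*Figure 1: Ranking from $k$-wise preferences*

---

Let $\rho_k(D)$ be the infimum of all $\rho$ for which some $k$-wise procedure guarantees

$$\mathbb E\,D(\pi,P)\le\rho\,\min_\sigma D(\sigma,P)\qquad\text{for every }P.$$

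By (1), $\rho_k(H)$ and $\rho_k(C)$ differ by a factor of at most two. We can therefore concentrate on $H$.

Our lower bounds use the following observation. Let $D$ be a metric, and let $P$ and $Q$ have the same $k$-wise marginals. Suppose that $D(\sigma,P)\le r$ and $D(\sigma',Q)\le r$. The triangle inequality gives $D(\pi,P)+D(\pi,Q)\ge D(\sigma,\sigma')-2r$ for every $\pi$. A procedure has the same output distribution for $P$ and $Q$, so its expected risk is at least $D(\sigma,\sigma')/2-r$ for one of them. Thus

$$\rho_k(D)\ge\frac{D(\sigma,\sigma')}{2r}-1.\tag{2}$$

The same argument applies to any learner whose training rankings are each restricted to at most $k$ labels, chosen independently of the ranking. No amount of such data distinguishes $P$ from $Q$.

### 2.2 The Pairwise Case

Consider the two rankings

$$\sigma:\ m\succ1\succ\dots\succ m-1,\qquad\qquad\sigma':\ 1\succ\dots\succ m-1\succ m.\tag{3}$$

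They satisfy $H(\sigma,\sigma')=m$ and $C(\sigma,\sigma')=m-1$. Draw $t$ uniformly from $[m]$ and exchange the labels $t$ and $m$. Let $P$ be the result of doing this in $\sigma$, and $Q$ the result of doing it in $\sigma'$.

For $i<j<m$, the event $j\succ i$ occurs under $P$ exactly when $t=j$, and under $Q$ exactly when $t=i$. The event $m\succ j$ occurs under $P$ when $t<j$ or $t=m$, and under $Q$ when $t\le j$. Hence $P$ and $Q$ have the same pairwise marginals. One exchange has Hamming distance at most $2$ and Cayley distance at most $1$. So (2) gives $\rho_2(H)\ge m/4-1$ and $\rho_2(C)\ge(m-3)/2$.

Weighted voting attains this order, by an argument of Coppersmith et al. (2006). Its output $\pi$ sorts the labels by their expected positions $e_j$, and therefore minimizes $\sum_j|\pi(j)-e_j|$. For every distribution $P$ and ranking $\sigma$ it follows that

$$H(\pi,\sigma)\le\sum_j|\pi(j)-\sigma(j)|\le2\sum_j|\sigma(j)-e_j|\le2(m-1)H(\sigma,P).$$

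Its Hamming ratio is thus at most $2m-1$.

| distance | ratio $\rho_2$ |
|---|---|
| Spearman, Kendall | $1$ |
| footrule | at most $2$ |
| Hamming | between $m/4-1$ and $2m-1$ |
| Cayley | between $(m-3)/2$ and $4m-2$ |

*Table 1: The cost of pairwise decomposition. The first row is due to Brinker et al. (2007). The second follows from it, because the footrule lies between Kendall's distance and twice that distance (Diaconis and Graham, 1977).*

This example does not survive the use of triples. For $m\ge4$, the event $2\succ1\succ m$ has positive probability under $P$ and is impossible under $Q$. A different construction is needed for larger $k$.

### 2.3 Local Functions

We call $f:\mathcal S_m\to\mathbb R$ *$k$-local* if it is a linear combination of functions that each depend only on the order of at most $k$ labels. Two distributions have the same $k$-wise marginals if and only if they give the same expectation to every $k$-local function.

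We shall describe rankings by giving each label a *key* and sorting by increasing key, with ties broken by label number. Suppose that each of several labels has two possible keys, selected by a Boolean variable of its own, and that all other keys are fixed. The order of $k$ labels then depends on at most $k$ variables. Consequently, a $k$-local function becomes a multilinear polynomial of degree at most $k$ in these variables.

## 3. Label Ranking by Testing Positions

Weighted voting estimates the position of a label by its mean. An event of probability about $1/m$ can shift this mean by a whole position. We therefore supplement the mean by bounded polynomials that are much more sensitive to small offsets.

Fix a label $j$, and let $A_j=\{i\mid P(i\succ j)>1/2\}$ be the set of labels that beat it in binary voting. For a ranking $\tau$, put

$$a=\#\{i\notin A_j\mid i\succ j\},\qquad b=\#\{i\in A_j\mid j\succ i\}.$$

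For a candidate position $p\in[m]$, let $h=p-1-|A_j|$ and

$$u=a+\max(-h,0),\qquad v=b+\max(h,0).$$

Then $0\le u,v\le m$ and $u-v=\tau(j)-p$. An antisymmetric function of $(u,v)$ therefore vanishes whenever $j$ is in position $p$.

For integers $1\le c\le m$ and $1\le d\le k/2$, and for $t\in[0,m]$, define

$$s=\sqrt{\frac c{2m}},\qquad\theta(t)=\arccos\Big(1-\frac{t+c}{2m}\Big),\qquad T(t)=\cos(d\,\theta(t)),\qquad U(t)=s\,\frac{\sin(d\,\theta(t))}{\sin\theta(t)}.$$

The functions $T$ and $U$ are rescaled Chebyshev polynomials in $t$, of degrees $d$ and $d-1$. We have $0<\theta(t)\le\pi/2$ and

$$s^2\le\sin^2\theta(t)\le\frac{t+c}m.\tag{4}$$

In particular, $|T|,|U|\le1$. The *tests* for the pair $(j,p)$ are the linear function $(u-v)/m$ and all the functions

$$g_{c,d}(u,v)=U(u)T(v)-U(v)T(u).$$

Each test is at most $2$ in absolute value and vanishes when $\tau(j)=p$. It has degree at most $k-1$ in the indicators of the events $i\succ j$, so it is $k$-local.

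The procedure has three steps:

1. For each $j$ and $p$, compute the *discrepancy* $\Delta_j(p)$, the largest value of $|\mathbb E_Pg|$ over the tests $g$ for $(j,p)$.
2. Let each label claim a position of least discrepancy.
3. Give each claimed position to one of its claimants, and fill the remaining positions arbitrarily.

The expectations are linear combinations of the moments $\mathbb E\big[\binom a\mu\binom b\nu\big]$ with $\mu+\nu<k$, and these are sums of given marginal probabilities. The number of arithmetic operations is therefore polynomial in the size of the table of marginals.

## 4. Formal Analysis

Section 4.1 provides two tools. Sections 4.2 and 4.3 prove the lower bounds, and Section 4.4 analyzes the procedure just described.

### 4.1 Preliminaries

The first lemma is a standard duality argument (cf. Bogdanov et al., 2016). It allows us to match marginals only approximately.

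**Lemma 1** *Let $H(\sigma,P_0)\le r_0$ and $H(\sigma',Q_0)\le r_0$. Suppose that $|\mathbb E_{P_0}f-\mathbb E_{Q_0}f|\le\beta$ for every $k$-local $f$ with $|f|\le1$ on $\mathcal S_m$. Then there are distributions $P,Q$ with identical $k$-wise marginals such that*

$$H(\sigma,P),\ H(\sigma',Q)\;\le\;r_0+\beta m/2.$$

*Proof:* The functional $f\mapsto\mathbb E_{P_0}f-\mathbb E_{Q_0}f$ has norm at most $\beta$ on the $k$-local functions, equipped with the maximum norm. By the Hahn–Banach theorem, it is represented there by a signed measure $\nu=\nu^+-\nu^-$ with $\|\nu\|_1\le\beta$. Constants are $k$-local, so $\nu^+$ and $\nu^-$ have the same mass $\varepsilon\le\beta/2$. The distributions

$$P=\frac{P_0+\nu^-}{1+\varepsilon},\qquad Q=\frac{Q_0+\nu^+}{1+\varepsilon}$$

agree on all $k$-local functions. The bounds on the risks follow from $H\le m$. $\square$

The second lemma is an inequality of Markov type for mixed derivatives. We use the classical fact that an entire function of exponential type at most $\omega$, bounded by $1$ on the real line, is bounded by $e^{\omega|\operatorname{Im}\zeta|}$ at every $\zeta\in\mathbb C$ (Boas, 1954, Chapter 6).

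**Lemma 2** *Let $F(x_1,\dots,x_n)$ be a polynomial of total degree at most $k$ with $|F|\le1$ on $[0,1]^n$. Then the coefficient of $x_1\cdots x_n$ has absolute value at most $(ek/n)^{2n}$.*

*Proof:* Put $G(\theta)=F(\sin^2\theta_1,\dots,\sin^2\theta_n)$. The coefficient in question is the Taylor coefficient of $\theta_1^2\cdots\theta_n^2$ in $G$. The function $G$ is bounded by $1$ on $\mathbb R^n$, and it is a linear combination of exponentials $e^{\mathrm i\langle\omega,\theta\rangle}$ with $\|\omega\|_1\le2k$.

For real vectors $y,z$, apply the fact above to $\zeta\mapsto G(y+\zeta z)$ at $\zeta=\mathrm i$. This gives $|G(y+\mathrm iz)|\le e^{2k\|z\|_\infty}$. Cauchy's estimate on the polydisc of radius $R$ now bounds the coefficient by $e^{2kR}R^{-2n}$. Choose $R=n/k$. $\square$

### 4.2 A Lower Bound for Small Subsets

#### 4.2.1 A chain of replacements

Let $k\ge2$ and $m\ge5k^2$. Define

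$$w_n=\Big\lceil\frac{2k^2}{n^2}\Big\rceil\quad(1\le n\le k+1),\qquad W=\sum_{n=1}^{k+1}w_n,\qquad B=\Big\lfloor\frac{m-1}W\Big\rfloor.$$

Then

$$W+1\le\frac{\pi^2}3k^2+k+2\le4.3\,k^2,\qquad B\ge1,\qquad m\le2BW.\tag{5}$$

Choose disjoint intervals $V_1,\dots,V_{k+1}\subseteq[m-1]$ with $|V_n|=Bw_n$. Divide each $V_n$ into $B$ *windows* of $w_n$ consecutive labels.

Initially, each label $i<m$ has key $i$. To *send a label to a window* means to give it the key $\ell-1/2$, where $\ell$ is the first label of that window. Draw $j_n\in V_n$ uniformly and independently for $1\le n\le k+1$. Label $m$ is always sent to the window of $j_{k+1}$. In addition, there are $k+1$ *moves*:

- Move $1$ gives $j_1$ the key $-\infty$ in the *top version* and the key $+\infty$ in the *bottom version*.
- For $2\le n\le k+1$, move $n$ sends $j_n$ to the window of $j_{n-1}$.

Let $P_0$ and $Q_0$ be the distributions obtained by executing all moves, in the top and the bottom version respectively.

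Each of the $k+1$ selected windows loses one label and receives one. A label $i<m$ outside these windows therefore has position $i+1$ under $P_0$ and position $i$ under $Q_0$. With $\sigma,\sigma'$ as in (3), this shows

$$H(\sigma,P_0),\ H(\sigma',Q_0)\le W+1.\tag{6}$$

#### 4.2.2 The two versions are hard to distinguish

A local function cannot depend jointly on all $k+1$ moves. Once a move is left out, however, nothing points to the window that it would have filled. The next proof expands a local function according to the first move that is left out.

**Lemma 3** *Every $k$-local $f$ with $|f|\le1$ satisfies $|\mathbb E_{P_0}f-\mathbb E_{Q_0}f|\le30/B$.*

*Proof:* Fix one version and the labels $j_1,\dots,j_{k+1}$. For $S\subseteq[k+1]$, let $f(S)$ be the value of $f$ when exactly the moves in $S$ are executed. Define

$$\begin{aligned}
X_n&=\sum_{S\subseteq[n]}(-1)^{n-|S|}f\big(S\cup\{n+1,\dots,k+1\}\big)&&(0\le n\le k+1),\\
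Y_n&=\sum_{S\subseteq[n]}(-1)^{n-|S|}f\big(S\cup\{n+2,\dots,k+1\}\big)&&(0\le n\le k).
\end{aligned}$$

Then $X_n-Y_n=X_{n+1}$. The moves change the keys of distinct labels. By Section 2.3, $X_{k+1}$ is thus a mixed difference of order $k+1$ of a polynomial of degree at most $k$, and so it vanishes. Hence

$$f([k+1])=X_0=Y_0+Y_1+\dots+Y_k.\tag{7}$$

The term $Y_0$ is the same in both versions, since it does not use move $1$.

Now let $1\le n\le k$. Condition on $j_{n+1},\dots,j_{k+1}$ and on the windows $I_1,\dots,I_{n-1}$ that contain $j_1,\dots,j_{n-1}$. Put $I_n=V_n$. The labels $j_t$ with $t\le n$ are then independent and uniform on the sets $I_t$.

Only move $n+1$ has a destination that depends on $j_n$, and this move is never executed in $Y_n$. The conditioning therefore fixes the destination key of every move that occurs in $Y_n$. It also fixes the keys of all labels outside $I_1\cup\dots\cup I_n$.

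For each $t\le n$ and $i\in I_t$, introduce a Boolean variable $z_i$. Label $i$ keeps its initial key if $z_i=0$, and takes the destination key of move $t$ if $z_i=1$. Every assignment defines a ranking. So $f$ becomes a multilinear polynomial in the $z_i$, of degree at most $k$ and bounded by $1$ on the Boolean cube. Its coefficient of $z_{j_1}\cdots z_{j_n}$ is exactly $Y_n$.

Substitute $z_i=x_t$ for all $i\in I_t$. The resulting polynomial $F(x_1,\dots,x_n)$ has total degree at most $k$. It is bounded by $1$ on $[0,1]^n$, because it is the expectation of $f$ under independent Bernoulli variables. Its coefficient of $x_1\cdots x_n$ is the sum of $Y_n$ over all $(j_1,\dots,j_n)\in I_1\times\dots\times I_n$. The number of these tuples is

$$B\,w_1\cdots w_n\ge B\,\frac{(2k^2)^n}{(n!)^2}.$$

Lemma 2 and the bound $n!\le e\sqrt n\,(n/e)^n$ give

$$|\mathbb E\,Y_n|\le\frac1B\Big(\frac{ek}n\Big)^{2n}\frac{(n!)^2}{(2k^2)^n}\le\frac{e^2}B\cdot\frac n{2^n}.$$

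This holds under every value of the conditioning, and hence also unconditionally. Since $\sum_{n\ge1}n2^{-n}=2$, applying (7) to both versions bounds the difference of the expectations by $4e^2/B<30/B$. $\square$

**Theorem 1** *Let $k\ge2$ and $m\ge5k^2$. There are distributions $P,Q$ with identical $k$-wise marginals, and rankings $\sigma,\sigma'$ that differ in every position, such that*

$$H(\sigma,P)\le140k^2\qquad\text{and}\qquad H(\sigma',Q)\le140k^2.$$

*Every $k$-wise procedure has expected Hamming risk at least $m/2-140k^2$ on one of the two distributions. In particular, $\rho_k(H)\ge m/(280k^2)-1$.*

*Proof:* Apply Lemma 1, using (6) and Lemma 3. By (5), the resulting risks are at most

$$W+1+15m/B\le31(W+1)\le140k^2.$$

The remaining claims follow from the argument for (2). $\square$

### 4.3 A Lower Bound for Large Subsets

Theorem 1 gives no information once $k$ reaches the order $\sqrt m$. For larger subsets we hide the shift in a count. The next lemma is a discrete form of Bernstein's inequality, which states that a trigonometric polynomial $q$ of degree at most $\ell$ satisfies $\max|q'|\le\ell\max|q|$. Bounds of this kind go back to Paturi (1992). Our proof adapts the matrix argument by which Aaronson et al. (2021) bound spectral sensitivity in terms of degree.

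**Lemma 4** *Let $N=2n-1$, and let $F:\{0,1\}^N\to[-1,1]$ have degree at most $k$. The averages of $F$ over the points of weight $n$ and over the points of weight $n-1$ differ by at most $2k/n$.*

*Proof:* Let $R_\theta$ be the $N$-fold tensor power of the plane rotation by the angle $\theta$. Put $M(\theta)=R_\theta\operatorname{diag}(F)R_{-\theta}$. This matrix has operator norm at most $1$. The diagonal matrix of a monomial of $F$ is the identity on all but at most $k$ tensor factors. Hence the entries of $M(\theta)$ are trigonometric polynomials of degree at most $2k$.

Let $\xi$ and $\xi'$ be the indicator vectors of the layers of weight $n-1$ and $n$, normalized to unit length. Bernstein's inequality, applied to $\langle\xi',M(\theta)\xi\rangle$, gives $|\langle\xi',M'(0)\xi\rangle|\le2k$.

For $x$ in the lower layer and $y$ in the upper layer, the entry $M'(0)_{yx}$ is $F(x)-F(y)$ if $x$ and $y$ are adjacent, and $0$ otherwise. The two layers have equal size, and each point has $n$ neighbors in the other layer. So $\langle\xi',M'(0)\xi\rangle$ is $n$ times the difference of the two averages. $\square$

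**Theorem 2** *For all $2\le k\le m$, we have $\rho_k(H)\ge\frac1{16}\sqrt{m/k}-1$.*

*Proof:* We may assume $m\ge25k$. Let $n=\lceil\sqrt{km}\rceil$ and $N=2n-1$, so that $N\le m/2$. Each label $i>N$ has key $i$. A uniformly random subset of $[N]$ of prescribed size receives the key $-\infty$, and the rest of $[N]$ receives the key $+\infty$. The size is $n$ under $P_0$ and $n-1$ under $Q_0$.

Take any $\sigma$ in the support of $P_0$ and any $\sigma'$ in the support of $Q_0$. Their respective risks are at most $N$, while $H(\sigma,\sigma')\ge m-N\ge m/2$. By Section 2.3 and Lemma 4, we can apply Lemma 1 with $\beta=2k/n$. The resulting risks are at most $N+km/n\le4\sqrt{km}$, and (2) gives the claim. $\square$

### 4.4 The Risk of Position Testing

We return to the notation of Section 3. The following lemma shows that a suitable test responds to a given offset with a fixed sign.

**Lemma 5** *Let $0\le v<u\le m$ and $\delta=u-v$. If $ds\ge8$ and $d\delta\le3ms$, then*

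$$g_{c,d}(u,v)\ge\frac{s\,d\,\delta}{4(u+c)}.$$

*Proof:* Write $\theta=\theta(u)$, $\varphi=\theta(v)$ and $\gamma=\theta-\varphi$. Since $\cos\varphi-\cos\theta=\delta/(2m)$, we have

$$\frac\delta{2m\sin\theta}\le\gamma\le\frac\delta{2ms}.$$

In particular, $d\gamma\le3/2<\pi/2$. The addition formula gives

$$g_{c,d}(u,v)=\frac s{\sin\theta}\Big[\sin(d\gamma)+\sin(d\varphi)\cos(d\theta)\Big(1-\frac{\sin\theta}{\sin\varphi}\Big)\Big].$$

The first term in the bracket is at least $2d\gamma/\pi$. The second has absolute value at most $\gamma/s\le d\gamma/8$. The bracket is therefore at least $d\gamma/2$, and so $g_{c,d}(u,v)\ge sd\delta/(4m\sin^2\theta)$. Now use (4). $\square$

**Theorem 3** *Let $2\le k\le m$, let $P$ be any distribution, and let $r=\min_\sigma H(\sigma,P)$. The output $\pi$ of the procedure of Section 3 satisfies*

$$H(\pi,P)\le O\Big(1+\frac m{k^2}+\frac{\sqrt{rm}}k\Big)\cdot r,$$

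*where the implied constant is absolute.*

*Proof:* If $r>m/24$, every ranking has risk at most $24r$. So assume $r\le m/24$. Let $\sigma$ be optimal and put $\varepsilon_j=P(\tau(j)\ne\sigma(j))$. Then $\sum_j\varepsilon_j=r$. Define

$$c_0=\Big\lceil\max\Big\{\frac{1152\,m}{k^2},\,24r,\,6\Big\}\Big\rceil,\qquad\eta=\min\Big\{\frac1{12},\,\frac k{68\sqrt{c_0m}}\Big\}.$$

The tests for $(j,\sigma(j))$ vanish when $\tau(j)=\sigma(j)$, so $\Delta_j(\sigma(j))\le2\varepsilon_j$. We claim that

$$\Delta_j(p)\ge\eta-2\varepsilon_j\qquad\text{whenever }\varepsilon_j\le\tfrac14\text{ and }p\ne\sigma(j).\tag{8}$$

To prove this, let $\delta=|p-\sigma(j)|$ and $c=\max\{c_0,6\delta\}$.

*Case 1: $c>m$.* If $6\delta>m$, then $\delta/m>\eta$. Otherwise $c_0>m\ge6$, which forces $k\le33$, and then $\eta\le k/(68m)<\delta/m$. In both situations the linear test gives $\Delta_j(p)\ge\delta/m-\varepsilon_j$, and (8) follows.

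*Case 2: $c\le m$.* Use the test $g_{c,d}$ with

$$d=\min\big\{\lfloor k/2\rfloor,\ \lfloor3ms/\delta\rfloor\big\}.$$

The choice of $c$ gives $s\ge24/k$ and $3ms/\delta\ge9/s\ge9$. We have $\lfloor k/2\rfloor\ge k/3$, and $\lfloor x\rfloor\ge8x/9$ for $x\ge9$. It follows that

$$ds\ge8,\qquad\min\{k\delta/3,\ 8ms/3\}\le d\delta\le3ms.$$

On the event $\tau(j)=\sigma(j)$, the difference $u-v$ has the fixed value $\sigma(j)-p$. By Lemma 5 and antisymmetry, the test has a fixed sign on this whole event.

Next we bound $u$ and $v$. Suppose that $A_j$ and $\sigma$ disagree on whether $i$ precedes $j$. Then $\tau$ orders this pair differently from $\sigma$ with probability at least $1/2$. Hence $\varepsilon_i+\varepsilon_j\ge1/2$, and so $\varepsilon_i\ge1/4$. There are at most $4r$ such labels $i$. In particular, $|h|\le4r+\delta$.

By Markov's inequality, the event

$$\tau(j)=\sigma(j)\quad\text{and}\quad H(\sigma,\tau)\le4r$$

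has probability at least $1/2$. On this event, only misplaced labels can have changed sides relative to $j$, so $a+b\le8r$. Therefore $\max(u,v)\le12r+\delta\le c$. By Lemma 5, the test then has absolute value at least $sd\delta/(8c)=d\delta/(16ms)$.

The event $\tau(j)\ne\sigma(j)$ contributes at most $2\varepsilon_j$ in absolute value to the expectation. Thus

$$\Delta_j(p)+2\varepsilon_j\ge\frac{d\delta}{32ms}\ge\min\Big\{\frac{k\delta}{96ms},\,\frac1{12}\Big\}.$$

Since $c\le c_0\delta^2$, we have $96ms=96\sqrt{cm/2}\le68\,\delta\sqrt{c_0m}$. This proves (8).

By (8), every label with $\varepsilon_j<\eta/4$ claims the position $\sigma(j)$. So at most $4r/\eta$ labels make a different claim. Each of them takes the position of at most one other label. Hence $H(\pi,\sigma)\le8r/\eta$ and $H(\pi,P)\le(1+8/\eta)r$. Finally, $1/\eta=O(1+m/k^2+\sqrt{rm}/k)$. $\square$

We can now combine the three theorems.

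**Theorem 4** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $2\le k\le m$ and $D\in\{H,C\}$,*

$$\kappa_1\Big(\frac m{k^2}+\Big(\frac mk\Big)^{1/2}\Big)\le\rho_k(D)\le\kappa_2\Big(\frac m{k^2}+\Big(\frac mk\Big)^{2/3}\Big).$$

*In particular, $\rho_k(D)=\Theta(m/k^2)$ for $2\le k\le m^{1/4}$. For $k=k(m)$, the ratio stays bounded as $m\to\infty$ if and only if $k=\Omega(m)$.*

*Proof:* By (1), it suffices to consider $H$. The lower bound follows from Theorems 1 and 2 together with $\rho_k(H)\ge1$.

For the upper bound, use Theorem 3. If $r=0$, the procedure has risk zero. If $r>0$, its ratio is also at most $m/r$, and

$$\min\Big\{\frac{\sqrt{rm}}k,\ \frac mr\Big\}\le\Big(\frac{\sqrt{rm}}k\Big)^{2/3}\Big(\frac mr\Big)^{1/3}=\Big(\frac mk\Big)^{2/3}.$$

The term $m/k^2$ is at least $(m/k)^{2/3}$ exactly when $k\le m^{1/4}$. $\square$

## 5. Related Work

The closest earlier work is the analysis of RPC by Brinker et al. (2007) and its continuation by Hüllermeier and Fürnkranz (2010). These papers study which losses can be minimized exactly from pairwise probabilities. The use of two distributions with equal marginals to rule out a loss already appears in the former. We are not aware of an earlier lower bound on $\rho_k(H)$ or $\rho_k(C)$ that grows with $m$, even for $k=2$, or of an upper bound that describes the gain from increasing $k$.

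The limits of small subsets have been studied for other objectives. Halpern et al. (2024) determine which positional voting rules can be computed from votes on subsets of a given size. Charikar et al. (2025) bound the metric distortion of rules that select a winner from aggregate comparisons. Liu and Moitra (2021) show that observing each voter on a constant number of alternatives limits the accuracy of robust estimation in a corrupted Mallows model. Mao and Wu (2020) study when a mixture of a few permutations is identified by comparisons among few items. In our setting, the distribution is arbitrary and the error is measured relative to its optimal risk.

Our techniques come from the approximation of Boolean functions by polynomials. The scale $k^2/m$ is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990) and from the approximate degree of the OR function (Nisan and Szegedy, 1994). The scale $k/\sqrt{rm}$ in Theorem 3 corresponds to Paturi's (1992) bounds for symmetric functions. Beniamini et al. (2023) use such polynomials to recover points of a single permutation from its pattern counts.

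These results do not directly give Theorem 1. Moving one label across a ranking shifts all the labels that it passes, so the direct embedding of a search problem has Hamming risk of order $m$. The chain of replacements in Section 4.2 reduces this risk to $O(k^2)$ while keeping the move hidden.

## 6. Conclusions

The cost of decomposing rankings depends strongly on the loss. Pairs lose nothing for Spearman's and Kendall's distances, but they lose a factor of order $m$ for the Hamming and Cayley distances. For $k\le m^{1/4}$, subsets of size $k$ reduce this factor by exactly the order $k^2$. A constant factor requires subsets that contain a constant fraction of all labels. Since the lower bounds assume exact marginals and unlimited computation, neither better base learners nor a better aggregation step can avoid them.

We have not determined the order of $\rho_k$ for $m^{1/4}\ll k\ll m$, where the bounds of Theorem 4 differ. Our upper bound also assumes exact probabilities, and it remains open how accurately the base learners must estimate the marginals for the same guarantee to hold.
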